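# On the volumetric Dvoretzky theorem for symmetric convex bodies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We measure closeness to an ellipsoid by volume, and prove that Dvoretzky's theorem then holds for symmetric convex bodies in $\mathbb R^n$ in every dimension $k=o(n)$, and in no larger range. We also find the optimal dependence on $\varepsilon$ of the largest dimension in which such a body is guaranteed a section with a $(1+\varepsilon)$-isometric $M$-ellipsoid.

The question comes from [LMPT]. There Litvak, Milman, Pajor and Tomczak-Jaegermann showed that if Sudakov's inequality is sharp for a body with exponentially large covering number, then its random proportional projections have bounded volume ratio. They called this property *quasi $M$-position*. By Milman's theorem [M], every symmetric convex body has such a position. The bound on the volume ratio in these results is a large constant. We ask whether it can be made close to 1, and at what cost in dimension.

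For a $k$-dimensional symmetric convex body $Q$ put
$$\delta(Q)=\inf_{\mathcal E}\frac1k\ln\frac{\max\{|Q|,|\mathcal E|\}}{|Q\cap\mathcal E|},\qquad \operatorname{ovr}(Q)=\inf_{\mathcal E\supset Q}\Big(\frac{|\mathcal E|}{|Q|}\Big)^{1/k},$$
where $\mathcal E$ runs over centered ellipsoids. Clearly $\delta(Q)\le\ln\operatorname{ovr}(Q)$. Milman's theorem says that $\delta(Q)$ is bounded by an absolute constant.

Sections 2 and 3 contain preliminaries and the construction of a position. In Section 4 we show that, for $0<\varepsilon\le1/2$, every symmetric convex body in $\mathbb R^n$ has a central section $Q$ with
$$\delta(Q)\le\varepsilon\qquad\text{and}\qquad \dim Q\ge e^{-C/\varepsilon}n .$$
In Section 5 we show that, for small $\varepsilon$ and large $n$, the cube has no such section of dimension at least $e^{-c/\varepsilon}n$. Thus the dependence on $\varepsilon$ is optimal.

In Section 6 the dimension is prescribed. For every $k\le n\exp(-\varepsilon^{-C/\varepsilon})$ we find a position in which a random $k$-dimensional section lies in the Euclidean ball and fills at least $e^{-\varepsilon k}$ of it. Dually, every symmetric convex body has a quasi $M$-position with volume ratio at most $e^\varepsilon$ for any sufficiently small proportion. The main ingredient is an inequality for Hessians of convex functions, proved in Section 7.

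For the Banach–Mazur distance, the cube restricts almost Euclidean sections to dimension of order $\ln n$ (see [P], and [KM] for the recent progress on the dependence on $\varepsilon$). In proportional dimension, the strongest earlier results we know are Pisier's regular $M$-position [P] and its optimal form, due to Paouris and Pathak [PP]; see also [Bi], [Br]. These are estimates up to constants. The first proof in Section 4, combined with them, would already give $\delta(Q)\le\varepsilon$ in *some* dimension $k\ge\varepsilon^{C/\varepsilon}n$, although we have not seen this stated. That argument gives neither the optimal proportion nor a prescribed dimension. The use of small ball probabilities to study sections follows Klartag and Vershynin [KV]. The sources of the other tools are indicated where they are used.

## 2 Notation and preliminaries

All bodies are symmetric about the origin and all sections are central. A *position* of $K$ is an invertible linear image of $K$. We write $|\cdot|$ for the Euclidean norm and for volume, $B_2^n$ for the Euclidean ball, and $N(K,L)$ for the covering number. We write $\|y\|_{K^\circ}=\max_{x\in K}\langle x,y\rangle$, and $\|A\|_q$ for the Schatten norm of a matrix. Matrix inequalities refer to the positive semidefinite order. The letters $c,C,C_0,\dots$ denote positive absolute constants.

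Let $G$ be a standard Gaussian vector, with law $\gamma$. For a symmetric convex body $K\subset\mathbb R^n$ set
$$\varphi_K(t)=-\ln\gamma(tK).$$
This function is smooth and strictly decreasing on $(0,\infty)$, and
$$-t\varphi_K'(t)=n-\mathbb E\big(|G|^2\ \big|\ G\in tK\big)<n. \tag{2.1}$$
We use three known results. The first is the (B)-theorem [CFM], and the second follows from Talagrand's transportation inequality [T].

**Theorem 2.1** *The function $s\mapsto\varphi_K(e^s)$ is convex.*

**Theorem 2.2** *One has $\mathbb E\operatorname{dist}(G,tK)^2\le2\varphi_K(t)$.*

The third is [PP, Theorem 1.1], in the form given in [Br, Corollary 6.4].

**Theorem 2.3** *Every symmetric convex body in $\mathbb R^n$ has a position $K$ such that $|K|=|B_2^n|$ and $\ln N(B_2^n,sK)\le Cns^{-2}\ln(es)$ for all $s\ge1$.*

We convert it into a small ball estimate by the method of Kuelbs and Li [KL].

**Lemma 2.4** *Every symmetric convex body in $\mathbb R^n$ has a position $K$ such that $|K|=|\sqrt nB_2^n|$ and*
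$$\varphi_K\big(C\ln^2(1/\beta)\big)\le\beta n\qquad\text{for all }0<\beta\le1/e .$$

**Proof:** Dilate the position of Theorem 2.3 by $\sqrt n$, and put $D=\sqrt nB_2^n$. By Anderson's inequality, no translate of $tK$ has larger Gaussian measure than $tK$. Since $\gamma(2D)\ge3/4$, we get $\varphi_K(2)\le C_0n$.

Suppose that $\varphi_K(t)\le bn$ with $3/n\le b\le C_0$. Theorem 2.2 gives $\gamma(tK+2\sqrt bD)\ge1/2$. Take $s=C_1\sqrt{\ln(e+1/b)/b}$, with $C_1$ so large that $s\ge1$ and $\ln N(D,sK)\le bn/4$. Then
$$\varphi_K(t+2s\sqrt b)\le\ln2+bn/4\le bn/2 .$$
After at most $C\ln(1/\beta)$ such steps we reach $t\le C\ln^{3/2}(1/\beta)$ with $\varphi_K(t)\le\max\{\beta n,3\}$.

It remains to treat the case $\varphi_K(t)\le3$. Then $tK\supset cB_2^n$, and Gaussian concentration gives $\gamma(tK+uB_2^n)\ge1-e^{3-u^2/4}$. Choosing $u=C\sqrt{\ln(1/\beta)}$, we obtain $\varphi_K((1+u/c)t)\le\beta$. □

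For $0<\sigma\le1/2$ define
$$h_{K,\sigma}(x)=-\ln\mathbb P(x+\sigma G\in K).$$
This function is nonnegative and even, and it is convex by Prékopa's theorem.

**Lemma 2.5** *(a) One has $\varphi_K(1/\sigma)\le\mathbb Eh_{K,\sigma}(G)\le2\sigma^{-2}\varphi_K(1-\sigma)$.*

*(b) Let $y$ be a square integrable random vector, defined on the same space as $G$, with $\mathbb E\langle y,G\rangle\ge a$ and $\mathbb E\|y\|_{K^\circ}\le b$. Then for $0<t<a/b$,*
$$\varphi_K(t)\ge\frac{(a-tb)^2}{2\,\mathbb E|y|^2}.$$

**Proof:** (a) The function $h_{K,\sigma}$ attains its minimum $\varphi_K(1/\sigma)$ at the origin. For the upper bound write $x=x'+z$ with $x'\in(1-\sigma)K$. By the symmetry of $K$,
$$\mathbb P(x+\sigma G\in K)\ge\gamma(K-z/\sigma)\ge\gamma(K)e^{-|z|^2/2\sigma^2}.$$
Now minimize $|z|$ and apply Theorem 2.2.

(b) We have $\langle y,G\rangle\le t\|y\|_{K^\circ}+|y|\operatorname{dist}(G,tK)$. Take expectations and apply the Cauchy–Schwarz inequality and Theorem 2.2. □

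## 3 A position adapted to one scale

The following position is a smoothed relative of Bobkov's maximal Gaussian measure position [Bo]. The parameter $\alpha$ selects the scale.

**Proposition 3.1** *Let $0<\sigma\le1/2$ and $0<\alpha\le\min\{\sigma,1/20\}$. Every symmetric convex body in $\mathbb R^n$ has a position $K$ for which $f=\sigma^2h_{K,\sigma}$ and $p=\mathbb E\Delta f(G)$ satisfy*
$$0\le\nabla^2f\le I,\qquad \mathbb E\nabla^2f(G)\le\alpha I,\qquad p\ge\sigma^2\alpha n/2, \tag{3.1}$$
$$\mathbb E\|\nabla f(G)\|_{K^\circ}\le(1+\sigma^2)p, \tag{3.2}$$
$$\mathbb Eh_{K,\sigma}(G)\le C\alpha n\ln\ln(1/\alpha). \tag{3.3}$$
*Moreover, $f$ is smooth and each of its derivatives of order at least two is bounded.*

**Proof:** Let $K_0$ be the position of Lemma 2.4. For $T\in GL_n$ put
$$J(T)=\mathbb Eh_{TK_0,\sigma}(G)+\alpha\ln|\det T| .$$
Jensen's inequality gives
$$\mathbb Eh_{TK_0,\sigma}(G)\ge-\ln\gamma\big(TK_0/\sqrt{1+\sigma^2}\big)\ge-\ln\gamma(TK_0). \tag{3.4}$$
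If $K_0\subset RB_2^n$ and $s_i$ are the singular values of $T$, it follows that
$$J(T)\ge\sum_i\Big(\ln_+\frac1{Rs_i}+\alpha\ln s_i\Big).$$
Hence the continuous function $J$ attains its minimum at some $T$. Put $K=TK_0$ and $h=h_{K,\sigma}$.

Compare $T$ with $2t_0I$, where $t_0=C\ln^2(1/\sigma^2\alpha)$. Lemmas 2.4 and 2.5(a) yield
$$J(T)\le2\alpha n+\alpha n\ln(2t_0)\le C\alpha n\ln\ln(1/\alpha).$$
On the other hand, $\gamma(K)\le(2\pi)^{-n/2}|K|\le e^{n/2}|\det T|$. So (3.4) implies $J(T)\ge(1-\alpha)\mathbb Eh(G)-\alpha n/2$. This proves (3.3).

Let $\mu_x$ be the probability measure on $K$ with density proportional to $e^{-|y-x|^2/2\sigma^2}$. Its mean is $x-\sigma^2\nabla h(x)$ and its covariance is $\sigma^2I-\sigma^4\nabla^2h(x)$. Thus $0\le\nabla^2h\le\sigma^{-2}I$. The higher derivatives of $h$ are multiples of cumulants of $\mu_x$, and so they are bounded. Set
$$M(x)=I-\sigma^{-2}\int(y-x)y^{\mathsf T}d\mu_x(y)=\sigma^2\nabla^2h+\nabla h\,x^{\mathsf T}-\sigma^2\nabla h\,\nabla h^{\mathsf T}.$$
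For any matrix $A$, the derivative of $h_{e^{sA}K,\sigma}(x)$ at $s=0$ equals $-\operatorname{tr}(A^{\mathsf T}M(x))$. Minimality of $T$ therefore gives $\mathbb EM(G)=\alpha I$. After integration by parts this reads
$$(1+\sigma^2)\,\mathbb E\nabla^2h-\sigma^2\,\mathbb E\nabla h\nabla h^{\mathsf T}=\alpha I .$$
Since $\nabla h$ is odd, the Gaussian Poincaré inequality gives $\mathbb E\nabla h\nabla h^{\mathsf T}\le\mathbb E(\nabla^2h)^2\le\sigma^{-2}\mathbb E\nabla^2h$. Consequently
$$\sigma^2\,\mathbb E\nabla^2h\le\alpha I\le(1+\sigma^2)\,\mathbb E\nabla^2h .$$
This proves (3.1), and also $\sigma^2\alpha n\le(1+\sigma^2)p$.

Finally, let $z\in K$. The vector field $y\mapsto(y-z)e^{-|y-x|^2/2\sigma^2}$ has nonnegative flux through $\partial K$. By the divergence theorem, $\langle z,\nabla h(x)\rangle\le\operatorname{tr}M(x)$. Therefore $\mathbb E\|\nabla h(G)\|_{K^\circ}\le\alpha n$, and (3.2) follows. □

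## 4 Almost isometric $M$-ellipsoids

**Theorem 4.1** *Let $0<\varepsilon\le1/2$ and let $K\subset\mathbb R^n$ be a symmetric convex body. There are a subspace $E$ of dimension $k\ge e^{-C/\varepsilon}n$ and an ellipsoid $\mathcal E\subset E$ such that*
$$|K\cap\mathcal E|\ge e^{-\varepsilon k}\max\{|K\cap E|,|\mathcal E|\}.$$

The proof needs a scale at which $\varphi_K$ changes quickly. The next proposition supplies one. For $\lambda^2n$ of order one, an estimate of this type is due to Paouris, Tikhomirov and Valettas [PTV].

**Proposition 4.2** *There is an absolute constant $\lambda_0>0$ such that, for $0<\lambda\le\lambda_0$, every symmetric convex body in $\mathbb R^n$ has a position $K$ with*
$$\varphi_K(2)\le\lambda^2n\qquad\text{and}\qquad\varphi_K(1/20)\ge\lambda n .$$

**Proof of Theorem 4.1:** Let $\lambda=e^{-A/\varepsilon}$, where $A\ge48$ is an absolute constant large enough to ensure $\lambda\le\lambda_0$. If $\lambda^2n\le1$, take $k=1$. Otherwise put $K$ in the position of Proposition 4.2.

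Apply the mean value theorem to $s\mapsto\ln\varphi_K(e^s)$, between the points where $\varphi_K$ equals $\lambda n$ and $\lambda^2n$. Since $\ln40<4$, we find $t$ such that
$$q:=-t\varphi_K'(t)\ge\frac A{4\varepsilon}\varphi_K(t),\qquad\varphi_K(t)\ge\lambda^2n>1 .$$
After a dilation we may assume $t=1$. Put $k=\lfloor q/2\rfloor$. Then $k\ge q/4\ge\lambda^2n$, and $k\le n/2$ by (2.1).

Let $\Gamma$ be an $n\times k$ standard Gaussian matrix, and let $Q=\{x\in\mathbb R^k:\Gamma x\in K\}$. A point $x$ belongs to $Q$ with probability $\gamma(K/|x|)$. This is at least $\gamma(K)$ for $|x|\le1$, and by Theorem 2.1 it is always at most $\gamma(K)|x|^{-q}$. Hence
$$\mathbb E|Q\setminus B_2^k|\le\frac k{q-k}\gamma(K)|B_2^k|\le\gamma(K)|B_2^k|\le\mathbb E|Q\cap B_2^k| .$$
It follows that $4|Q\cap B_2^k|-|Q|-2\gamma(K)|B_2^k|$ has nonnegative expectation. So for some injective $\Gamma$,
$$\max\{|Q|,|B_2^k|\}\le4e^{\varphi_K(1)}|Q\cap B_2^k|\le e^{3\varphi_K(1)}|Q\cap B_2^k| .$$
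Since $3\varphi_K(1)\le48\varepsilon k/A\le\varepsilon k$, we can take $E=\Gamma\mathbb R^k$ and $\mathcal E=\Gamma B_2^k$. □

To prove the proposition we reveal a Gaussian vector gradually, with a matrix control, as in Eldan's stochastic localization [E]. Comparison of the resulting martingale with Brownian motion goes back to Eldan and Lehec [EL], and a martingale of averaged outer normals is used in [PP]. We keep track of the Hessian through a matrix entropy (cf. [CT]).

**Proof of Proposition 4.2:** Apply Proposition 3.1 with $\sigma=1/2$ and $\alpha=\lambda^3$. The first inequality follows from (3.3) and Lemma 2.5(a). For the second, write $H=\nabla^2f$ and set
$$L=\ln(1+1/\alpha),\qquad\tau=1/32,\qquad\eta=\alpha e^{5+L/4}.$$

*Step 1: an entropy inequality.* Let $\psi(s)=(s+\alpha)\ln(1+s/\alpha)-s$. For $s>0$,
$$\max\{0,\ s(\ln(s/\alpha)-1)\}\le\psi(s)\le s\ln(1+s/\alpha). \tag{4.1}$$
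The second derivative of $\operatorname{tr}\psi$ at $A\ge0$ in a symmetric direction $V$ is
$$\mathcal Q(A,V)=\int_\alpha^\infty\operatorname{tr}\big[V(A+uI)^{-1}V(A+uI)^{-1}\big]\,du\ge0 .$$
By Lieb's theorem [L], $\mathcal Q$ is jointly convex.

Let $\Phi$ be a smooth map from $\mathbb R^n$ to the matrices between $0$ and $I$, with bounded derivatives. Let $W_s$ be a standard Brownian motion, and write $\mathbb E_s$ for conditional expectation given its past. Itô's formula and Jensen's inequality give
$$\mathbb E\operatorname{tr}\psi(\Phi(G))-\operatorname{tr}\psi(\mathbb E\Phi)=\frac12\int_0^1\sum_i\mathbb E\,\mathcal Q\big(\mathbb E_s\Phi(W_1),\mathbb E_s\partial_i\Phi(W_1)\big)ds\ge\frac12\sum_i\mathcal Q(\mathbb E\Phi,\mathbb E\partial_i\Phi). \tag{4.2}$$

*Step 2: the process.* For $0\le\Sigma\le I/2$ put $F(x,\Sigma)=\mathbb Ef(x+(I-\Sigma)^{1/2}G)$. Let $r(s)=\min\{1,\eta/s\}$. On $[0,\tau]$ solve
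$$dX_t=S_t\,dW_t,\qquad d\Sigma_t=S_t^2\,dt,\qquad S_t=r(H_t),\qquad H_t=\nabla_x^2F(X_t,\Sigma_t),$$
starting from $X_0=0$, $\Sigma_0=0$. The coefficients are bounded and Lipschitz. Since $0\le S_t\le I$, we have $0\le\Sigma_t\le tI$, so the solution exists.

By Itô's formula, $\int u\big(X_t+(I-\Sigma_t)^{1/2}z\big)d\gamma(z)$ is a martingale for every smooth $u$ whose derivatives have polynomial growth. In particular, if $G$ is independent of $W$, then $Z_t=X_t+(I-\Sigma_t)^{1/2}G$ is standard Gaussian. Also $H_t=\mathbb E_tH(Z_t)$ and $y_t=\mathbb E_t\nabla f(Z_t)$ are martingales, with
$$\mathbb E\operatorname{tr}H_t=p,\qquad y_0=0,\qquad dy_t=H_tS_t\,dW_t .$$

Let $\mathcal R_t\ge0$ be the matrix of the quadratic form $v\mapsto\mathcal Q\big(H_t,\partial_v\nabla_x^2F(X_t,\Sigma_t)\big)$. Apply (4.2) conditionally to $\Phi(z)=H(X_t+(I-\Sigma_t)^{1/2}z)$. Since $\psi\ge0$, we get
$$\operatorname{tr}\big(\mathcal R_t(I-\Sigma_t)\big)\le2\,\mathbb E_t\operatorname{tr}\psi(H(Z_t)).$$
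Now $S_t^2\le2(I-\Sigma_t)$, so Itô's formula and (4.1) give
$$\frac d{dt}\mathbb E\operatorname{tr}\psi(H_t)=\frac12\mathbb E\operatorname{tr}(\mathcal R_tS_t^2)\le2\,\mathbb E\operatorname{tr}\psi(H(G))\le2Lp .$$
Since $H_0\le\alpha I$, we have $\operatorname{tr}\psi(H_0)\le p$. Thus $\mathbb E\operatorname{tr}\psi(H_t)\le(1+L/16)p$ for $t\le\tau$.

*Step 3: conclusion.* By (4.1), $\psi(s)\ge(4+L/4)s$ for $s\ge\eta$. Hence the expected sum of the eigenvalues of $H_t$ exceeding $\eta$ is at most $p/4$. Therefore
$$\mathbb E\operatorname{tr}(H_tS_t)\ge3p/4,\qquad\mathbb E\|H_tS_t\|_2^2\le\eta p .$$
For the standard Gaussian vector $G'=W_\tau/\sqrt\tau$ this gives
$$\mathbb E\langle y_\tau,G'\rangle\ge\tfrac34\sqrt\tau\,p\ge p/8,\qquad\mathbb E|y_\tau|^2\le\eta p/32 .$$
By (3.2) and Jensen's inequality, $\mathbb E\|y_\tau\|_{K^\circ}\le5p/4$. Lemma 2.5(b) now yields
$$\varphi_K(1/20)\ge\frac p{16\eta}\ge c\alpha^{1/4}n\ge\lambda n,$$
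provided that $\lambda_0$ is small. □

## 5 On the sharpness of Theorem 4.1

**Theorem 5.1** *Let $Q$ be a $k$-dimensional section of the cube $[-1,1]^n$. Then*
$$\max\Big\{\delta(Q),\ \frac{\ln(ek)}k\Big\}\ge\frac c{\ln(en/k)} .$$

**Remark.** If $\varepsilon<c/2$ and $n$ is large in terms of $\varepsilon$, it follows that every section of dimension $k\ge e^{-c/(2\varepsilon)}n$ has $\delta(Q)>\varepsilon$. So only the value of $C$ can be improved in Theorem 4.1.

The idea is to push a typical point of $Q$ slightly outside and to project it back. If $\delta(Q)$ is of order $\varepsilon$, the projection involves about $\varepsilon k$ facets, and their normals carry a fixed part of the information about the point.

**Proof:** Fix $\varepsilon>\max\{\delta(Q),\ln(ek)/k\}$. We may assume that $\varepsilon$ is smaller than a suitable absolute constant. It is then enough to show that $\varepsilon\ln(n/k)\ge c$.

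After a linear change of variables, $Q=\{x\in\mathbb R^k:|\langle v_i,x\rangle|\le1,\ i\le n\}$, and the ball $D=\sqrt kB_2^k$ satisfies
$$|Q\cap D|\ge e^{-\varepsilon k}\max\{|Q|,|D|\}.$$
Let $X$ be uniform on $Q\cap D$, and write $\operatorname{Ent}$ for differential entropy. By Stirling's formula, $\ln|D|\ge\frac k2\ln(2\pi e)-\ln(ek)$. Hence
$$\mathbb E|X|^2\le k,\qquad\operatorname{Ent}(X)\ge\tfrac k2\ln(2\pi e)-2\varepsilon k .$$
Put $A=3000$ and $t=A\varepsilon$, and assume $t\le1/A$. Let $Y=X+\sqrt tG$, with $G$ independent of $X$. Let $\rho$ be the density of $Y$, and let $\xi=-\nabla\ln\rho(Y)$.

*Step 1: $Y$ is nearly Gaussian.* We have $\mathbb E|Y|^2\le(1+t)k$ and $\operatorname{Ent}(Y)\ge\operatorname{Ent}(X)$. So the relative entropy of $Y$ with respect to $\gamma$ satisfies
$$\operatorname{KL}(Y\,\|\,\gamma)\le tk/2+2\varepsilon k\le tk. \tag{5.1}$$
By de Bruijn's identity and the decrease of Fisher information along the heat flow,
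$$\tfrac t2\mathbb E|\xi|^2\le\operatorname{Ent}(Y)-\operatorname{Ent}(X)\le\tfrac k2\ln(1+t)+2\varepsilon k .$$
Since $\mathbb E\langle\xi,Y\rangle=k$, we obtain
$$\mathbb E|\xi|^2\le(1+4/A)k,\qquad\mathbb E|\xi-Y|^2\le5k/A. \tag{5.2}$$

*Step 2: the number of active facets.* Let $\Pi$ be the nearest point projection onto $Q$, and put
$$w(y)=(1+t)y-\Pi((1+t)y).$$
Let $s(y)$ be the codimension of the face of $Q$ containing $\Pi((1+t)y)$ in its relative interior. The vector $w(y)$ lies in the normal space of this face, which is spanned by $s(y)$ of the $v_i$. Denote by $P_y$ the orthogonal projection onto this space. For almost every $y$, the derivative of $\Pi$ at $(1+t)y$ is $I-P_y$. Thus $\operatorname{div}w=(1+t)s$. Write $\bar s=\mathbb Es(Y)$.

Direct differentiation of $\rho$ gives $Y-t\xi=\mathbb E(X\mid Y)$, and this point belongs to $Q$. Hence $|w(Y)|\le t|Y+\xi|$, so that
$$\big(\mathbb E|w(Y)|^2\big)^{1/2}\le3t\sqrt k. \tag{5.3}$$
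Integration by parts now shows that
$$\bar s\le(1+t)\bar s=\mathbb E\langle\xi,w(Y)\rangle\le5tk. \tag{5.4}$$

For a lower bound on $\bar s$, fix $z\in\mathbb R^k$ and consider the map
$$x\mapsto\tfrac12x+\tfrac12\Pi\big((1+t)(x+z)\big).$$
It is Lipschitz and strictly monotone, hence injective, and it sends $Q\cap D$ into $Q$. Its Jacobian is $(1+t/2)^{k-s}2^{-s}$, where $s=s(x+z)$. Apply the change of variables formula and Jensen's inequality, and then average over $z=\sqrt tG$. We get
$$\varepsilon k\ge\ln\frac{|Q|}{|Q\cap D|}\ge(k-\bar s)\ln(1+t/2)-\bar s\ln2\ge\frac{tk}3-\bar s\ln3 .$$
Therefore $\bar s\ge tk/4$.

*Step 3: counting.* From the last bound and (5.2)–(5.4),
$$\mathbb E\langle Y,w(Y)\rangle\ge tk/4-3tk\sqrt{5/A}\ge tk/8 .$$
Since $w(Y)=P_Yw(Y)$, the Cauchy–Schwarz inequality and (5.3) give
$$\mathbb E|P_YY|^2\ge k/576. \tag{5.5}$$

For $S\subset\{1,\dots,n\}$ let $P_S$ be the orthogonal projection onto the span of $\{v_i\}_{i\in S}$. Put $\omega=\ln(n/tk)$ and
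$$\Psi(y)=\max_S\big(\tfrac14|P_Sy|^2-\omega|S|\big).$$
Since $\mathbb Ee^{|P_SG|^2/4}\le2^{|S|/2}$, we have
$$\mathbb Ee^{\Psi(G)}\le(1+\sqrt2e^{-\omega})^n\le e^{2tk}.$$
The variational formula for relative entropy and (5.1) give $\mathbb E\Psi(Y)\le3tk$. Together with (5.4) and (5.5), this yields
$$\frac k{2304}\le\omega\bar s+3tk\le5tk\ln\frac nk+5tk\ln\frac1t+3tk .$$
For small $t$ the last two terms contribute at most half of the left side. Hence $t\ln(n/k)\ge c$. □

## 6 Quasi $M$-position with constant close to one

**Definition.** A symmetric convex body $K\subset\mathbb R^n$ is *$(k,\varepsilon)$-round* if a Haar distributed $k$-dimensional subspace $E$ satisfies, with probability at least $1-\varepsilon$,
$$K\cap E\subset B_2^n\qquad\text{and}\qquad|K\cap E|\ge e^{-\varepsilon k}|B_2^n\cap E| .$$

**Theorem 6.1** *Let $0<\varepsilon\le1/2$ and let $K\subset\mathbb R^n$ be a symmetric convex body.*

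*(a) For every integer $k$ with $1\le k\le n\exp(-\varepsilon^{-C/\varepsilon})$, some position of $K$ is $(k,\varepsilon)$-round.*

*(b) If $n\ge\varepsilon^{-C/\varepsilon}$, then some position of $K$ is $(k,\varepsilon)$-round for some $k\ge\varepsilon^{C/\varepsilon}n$.*

Part (a) and Theorem 5.1 immediately give the following threshold.

**Corollary 6.2** *Let $1\le k_n\le n$ be integers. Then*
$$\sup_K\ \inf_{\dim E=k_n}\operatorname{ovr}(K\cap E)\longrightarrow1\qquad(n\to\infty)$$
*if and only if $k_n/n\to0$. The supremum is over symmetric convex bodies in $\mathbb R^n$.*

**Remarks.** 1. Suppose that $K^\circ$ is $(k,\varepsilon)$-round. By polarity and the Blaschke–Santaló inequality, a random orthogonal projection $P$ of rank $k$ satisfies, with probability at least $1-\varepsilon$,
$$PB_2^n\subset PK,\qquad\big(|PK|/|PB_2^n|\big)^{1/k}\le e^{\varepsilon}.$$
This is the quasi $M$-position of [LMPT], with constant $e^\varepsilon$.

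2. For fixed $k$, Corollary 6.2 is the qualitative Dvoretzky theorem for symmetric bodies.

3. We do not claim that the bounds in Theorem 6.1 are optimal. In (b) the exponent differs by a factor $\ln(1/\varepsilon)$ from the obstruction in Theorem 5.1, and in (a) the gap is much larger.

Both parts of the theorem are deduced from one criterion.

**Lemma 6.3** *Let $\varepsilon$ be smaller than a suitable absolute constant, and let $1\le k\le\varepsilon^3n$. Suppose that*
$$\mathbb Eh_{K,\varepsilon}(G)\le\varepsilon^2k\qquad\text{and}\qquad\varphi_K(1-3\varepsilon)\ge k/\varepsilon .$$
*Then a dilate of $K$ is $(k,C\varepsilon)$-round.*

**Proof:** Let $\Gamma$ be an $n\times k$ standard Gaussian matrix. Put $Q=\{x:\Gamma x\in K\}$ and $h=h_{K,\varepsilon}$. By Brunn's theorem, the function $z\mapsto|\{x\in B_2^k:\Gamma x+z\in K\}|$ is largest at $z=0$. Averaging over $z=\varepsilon G$ gives $|Q\cap B_2^k|\ge\int_{B_2^k}e^{-h(\Gamma x)}dx$. Hence
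$$\ln\frac{|B_2^k|}{|Q\cap B_2^k|}\le\frac1{|B_2^k|}\int_{B_2^k}h(\Gamma x)\,dx .$$
Since $h$ is even and convex, the right side has expectation at most $\mathbb Eh(G)$. By Markov's inequality, with probability at least $1-\varepsilon$,
$$|Q\cap B_2^k|\ge e^{-\varepsilon k}|B_2^k|. \tag{6.1}$$

Put $r=1/(1-3\varepsilon)$ and $R=r/(1-2\varepsilon)\le2$. Suppose that (6.1) holds and that $Q$ contains a point $x_0$ of norm $R$. The set $(1-\varepsilon)x_0+\varepsilon(Q\cap B_2^k)$ then lies in $Q\cap\{r\le|x|\le R\}$, and its volume is at least $(\varepsilon/e)^k|B_2^k|$. But
$$\mathbb E\big|Q\cap\{r\le|x|\le R\}\big|\le2^k|B_2^k|\,\gamma(K/r)\le2^ke^{-k/\varepsilon}|B_2^k| .$$
So this event has probability at most $(2e/\varepsilon)^ke^{-k/\varepsilon}\le\varepsilon$.

Finally, by the standard bounds for Gaussian matrices, all singular values of $\Gamma$ lie between $(1-2\varepsilon)\sqrt n$ and $(1+2\varepsilon)\sqrt n$, except with probability $2e^{-\varepsilon^2n/2}\le\varepsilon$. The subspace $E=\Gamma\mathbb R^k$ is Haar distributed and $K\cap E=\Gamma Q$. Thus $K/(R(1+2\varepsilon)\sqrt n)$ is $(k,C\varepsilon)$-round. □

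**Proof of Theorem 6.1:** We may replace $\varepsilon$ by a small constant multiple of itself. It is therefore enough to verify the hypotheses of Lemma 6.3 for small $\varepsilon$. Below, $A$ is a large absolute constant.

(b) Let $\lambda=\varepsilon^{A/\varepsilon}$. We may assume $\lambda^2n\ge1$. Take the position of Proposition 4.2. For $0\le i\le m=\lfloor A/6\varepsilon\rfloor$, define $t_i\in[1/20,2]$ by
$$\varphi_K(t_i)=\varepsilon^{-6i}\lambda^2n .$$
For some $i<m$ we have $t_{i+1}/t_i\ge40^{-1/m}\ge1-\varepsilon$. Dilate $K$ so that $t_i=1-\varepsilon$, and put $\beta=\varphi_K(1-\varepsilon)\ge\lambda^2n$. Then $\varphi_K(1-3\varepsilon)\ge\varepsilon^{-6}\beta$, while Lemma 2.5(a) gives $\mathbb Eh_{K,\varepsilon}(G)\le2\varepsilon^{-2}\beta$. So $k=\lceil2\varepsilon^{-4}\beta\rceil$ satisfies both inequalities of Lemma 6.3. Also $\lambda^2n\le k\le\lambda n\le\varepsilon^3n$.

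(a) Put $\Lambda=\ln\ln(n/k)$. We may assume $\Lambda\ge A\varepsilon^{-1}\ln(1/\varepsilon)$. Apply Proposition 3.1 with
$$\sigma=\varepsilon,\qquad\alpha=\frac{\varepsilon^2k}{C_1n\Lambda}.$$
Then $\ln\ln(1/\alpha)\le2\Lambda$. For a suitable absolute constant $C_1$, (3.3) gives $\mathbb Eh_{K,\varepsilon}(G)\le\varepsilon^2k$.

Let $\rho=1-\varepsilon$, let $G'$ be an independent copy of $G$, and put
$$y=\mathbb E\big[\nabla f(\rho G+\sqrt{1-\rho^2}\,G')\ \big|\ G\big].$$
Integration by parts gives $\mathbb E\langle y,G\rangle=\rho p$, and (3.2) gives $\mathbb E\|y\|_{K^\circ}\le(1+\varepsilon^2)p$. Set
$$m_j=\frac1{j!}\big\|\mathbb E\nabla^{j+2}f(G)\big\|_2^2,$$
where $\|\cdot\|_2$ is the Euclidean norm of a tensor. The Hermite expansion shows that
$$\sum_{j\ge0}m_j=\mathbb E\|\nabla^2f(G)\|_2^2\le p,\qquad\mathbb E|y|^2=\sum_{j\ge0}\frac{\rho^{2j+2}}{j+1}m_j .$$
Theorem 7.1 below states that $m_j\le4^j\alpha^{4^{-j-1}}p$. Use this for $j<J=\lfloor\Lambda/4\rfloor$. Since $\alpha\le\exp(-e^\Lambda)$ and $4^J\le e^{\Lambda/2}$,
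$$\mathbb E|y|^2\le\big(4^J\alpha^{4^{-J}}+\rho^{2J}\big)p\le2e^{-\varepsilon\Lambda/4}p .$$
We have $\rho-(1-3\varepsilon)(1+\varepsilon^2)\ge\varepsilon$. Lemma 2.5(b) and (3.1) therefore yield
$$\varphi_K(1-3\varepsilon)\ge\frac{\varepsilon^2p}4e^{\varepsilon\Lambda/4}\ge\frac{\varepsilon^6e^{\varepsilon\Lambda/4}}{8C_1\Lambda}\,k\ge\frac k\varepsilon,$$
if $A$ is large enough. □

## 7 Hessians of convex functions

The next theorem says that if the mean Hessian of a smooth convex function is small, then so is every fixed Hermite component of the Hessian. It is a statement of the "chaos" type studied in [Ch]. The estimate does not depend on the dimension, and this is what allows $k$ to be proportional to $n$ in Theorem 6.1(a).

**Theorem 7.1** *Let $0<\alpha\le1$. Let $f:\mathbb R^n\to\mathbb R$ be smooth, with each derivative of order at least two bounded. Assume that $0\le\nabla^2f\le I$ and $\mathbb E\nabla^2f(G)\le\alpha I$, and put $p=\mathbb E\Delta f(G)$. Then for every $j\ge0$,*
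$$\frac1{j!}\big\|\mathbb E\nabla^{j+2}f(G)\big\|_2^2\le4^j\alpha^{4^{-j-1}}p .$$

**Remark.** The induction below was suggested by the uncrossing of cuts for symmetric submodular functions [Q]. Inequality (7.3) rests on the fourth moment case of the iterated noncommutative Khintchine inequality [HP], whose short proof we include.

**Proof:** The cases $j=0$ and $p=0$ are clear. Let $j\ge1$ and $H=\nabla^2f$. Let $G_1,\dots,G_j$ be independent standard Gaussian vectors, and put $Z=j^{-1/2}\sum_iG_i$. Integration by parts gives
$$T:=\mathbb E\big[H(Z)\otimes G_1\otimes\dots\otimes G_j\big]=j^{-j/2}\,\mathbb E\nabla^{j+2}f(G).$$
In particular $T$ is symmetric in its $j+2$ slots.

Let $U$ be a tensor of the same order and $A$ a nonempty proper set of slots. Denote by $U_A$ the matrix whose rows are indexed by the slots in $A$ and whose columns are indexed by the other slots. Write $\|U\|_{A,q}=\|U_A\|_q$. This norm is unchanged when $A$ is replaced by its complement.

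*Step 1: operator norms.* By Bessel's inequality, $\|T\|_2^2\le\mathbb E\|H\|_2^2\le p$.

Suppose that $A$ contains the first slot but not the second. Let $X$ and $Y$ be tensors on $A$ and on its complement. Inserting the corresponding $G_i$ in their remaining slots produces random vectors $\tilde X,\tilde Y$ in $\mathbb R^n$, with $\mathbb E|\tilde X|^2=\|X\|_2^2$ and $\mathbb E|\tilde Y|^2=\|Y\|_2^2$. Moreover,
$$\langle T,X\otimes Y\rangle=\mathbb E\langle H(Z)\tilde X,\tilde Y\rangle .$$
If $A$ is a single slot, then $\tilde X=X$ and $\mathbb E|H(Z)X|^2\le\alpha|X|^2$. Using $H\le I$ and the symmetry of $T$, we conclude that
$$\|T\|_{A,\infty}\le1\quad\text{for all }A,\qquad\|T\|_{A,\infty}\le\sqrt\alpha\quad\text{for }|A|=1. \tag{7.1}$$

*Step 2: testing against a tensor.* For rectangular matrices $V_i$ and independent standard Gaussians $g_i$, Wick's formula gives
$$\mathbb E\Big\|\sum_ig_iV_i\Big\|_4^4=\Big\|\sum_iV_iV_i^{\mathsf T}\Big\|_2^2+\Big\|\sum_iV_i^{\mathsf T}V_i\Big\|_2^2+\sum_{i,l}\operatorname{tr}\big[(V_iV_l^{\mathsf T})^2\big]. \tag{7.2}$$
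The last sum is at most $\sum_{i,l}\|V_iV_l^{\mathsf T}\|_2^2$, which equals the middle term. The first two terms are the fourth powers of the Schatten 4-norms of the block row and the block column formed by the $V_i$.

Let $\tilde U$ be the matrix obtained by inserting $G_1,\dots,G_j$ in the last $j$ slots of $U$. Applying (7.2) $j$ times, we get $\mathbb E\|\tilde U\|_4^4\le3^j\max_B\|U\|_{B,4}^4$, where $B$ contains the first slot but not the second. Also $\langle T,U\rangle=\mathbb E\operatorname{tr}(H(Z)\tilde U)$ and $\mathbb E\operatorname{tr}H^{4/3}\le p$. By Hölder's inequality and the symmetry of $T$, for any two distinct slots $a,b$,
$$\langle T,U\rangle\le3^{j/4}p^{3/4}\max_{B\text{ separates }a,b}\|U\|_{B,4}. \tag{7.3}$$

*Step 3: passing to fewer slots.* Let $2\le|A|\le j+1$, and let $R$ be the complement of $A$. Define a linear map $\mathcal L$ on tensors by
$$(\mathcal LX)_A=X_AT_A^{\mathsf T}T_A .$$
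Then $\langle T,\mathcal LT\rangle=\|T\|_{A,4}^4$. Choose distinct $a,b\in A$, and let $B$ separate them. Replacing $B$ by its complement if necessary, we may assume that $R_1=B\cap R$ is nonempty. Put
$$R_2=R\setminus B,\qquad A_1=A\cap B,\qquad A_2=A\setminus B .$$
Then $A_2$ is a nonempty proper subset of $A$. We claim that
$$\|\mathcal LX\|_{B,4}\le\|X\|_{A_2,4}. \tag{7.4}$$

The corresponding inequality for the Schatten 2-norm follows from (7.1). For the operator norm, write in multi-indices
$$(\mathcal LX)[a_1,a_2,r_1,r_2]=\sum_{u,v}X[a_1,a_2,v]\ T[u,v]\ T[u,r_1,r_2],$$
where $u$ runs over indices of $A$ and $v$ over indices of $R$. As an operator from the indices $(a_1,r_1)$ to the indices $(a_2,r_2)$, this is the composition of three maps, each acting as the identity on the indices not named:

- $T$, from $r_1$ to $(u,r_2)$;
- $T$, from $u$ to $v$;
- $X$, from $(a_1,v)$ to $a_2$.

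The first two are contractions by (7.1), and the third has norm $\|X\|_{A_2,\infty}$. Both endpoint bounds hold for complex $X$ as well. Complex interpolation between Schatten classes now gives (7.4).

*Step 4: induction.* For $1\le r\le j+1$ put $N_r=\|T\|_{A,4}^4/p$, where $|A|=r$. By Step 1, $N_1\le\alpha$. By (7.3) with $U=\mathcal LT$, and (7.4),
$$N_r\le3^{j/4}\max_{r'<r}N_{r'}^{1/4}\qquad(2\le r\le j+1).$$
Hence $N_r\le3^{j/3}\alpha^{4^{1-r}}\le3^{j/3}\alpha^{4^{-j}}$ for all $r$. One more application of (7.3), with $U=T$, yields
$$\|T\|_2^2\le3^{j/3}\alpha^{4^{-j-1}}p .$$
Since $j^j/j!\le e^j$ and $3^{1/3}e<4$, the theorem follows. □
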